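# Gradient Descent Solves the Proximal Operator for $N$:$M$-Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current accelerators speed up matrix multiplications when at most $N$ out of $M$ consecutive weights are nonzero. Kübler et al. (2025) induce this pattern with a nonconvex regularizer. For 2:4 sparsity they reduce its proximal operator to convex programs with semidefinite constraints, and they conjecture that gradient descent from the origin makes these constraints unnecessary. We show that gradient descent from the origin, run once per support size, converges to the exact proximal point for every pattern with $2\le N<M$. This holds although the region where the Hessian is positive semidefinite need not be convex for $N\ge3$. We give explicit rates and a step size that depends only on $M$. For 2:$M$ sparsity, the step size $1/M$ suffices and the run on the optimal support never leaves that region. This proves the conjecture in the form the 2:4 solver requires.

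## 1 INTRODUCTION

The cost of serving large language models has made pruning to hardware-supported patterns an important compression tool. One approach adds a regularizer that vanishes exactly on $N$:$M$ sparse weights and applies the proximal gradient method (Kübler et al., 2025; Liu et al., 2025). Every iteration then evaluates a nonconvex proximal operator on millions of cells, so only very simple solvers are affordable.

The existing guarantees do not cover such solvers. The optimality theorem of Kübler et al. (2025, Theorem 7) applies to 2:4 sparsity and requires an explicit semidefinite constraint on the Hessian. Their implementation drops the constraint and runs projected gradient descent, whose correctness they leave as a conjecture. They also leave patterns such as 4:8 open.

Our main contribution removes both restrictions from the optimality theorem. For all $2\le N<M$, the best of $M-N$ runs of gradient descent and one trivial point is globally optimal up to an error $O(\log T/T)$ after $T$ steps (Theorem 8). For almost every input the convergence is linear. For $N=2$ we obtain the step size and rates of convex optimization and justify the stopping rule used in practice (Theorem 10 and Corollary 11).

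All proofs are in Appendix B.

## 2 PROBLEM AND RELATED WORK

### 2.1 Regularizer and Proximal Operator

Let $e_a$ be the elementary symmetric polynomial of degree $a$. We set $e_0=1$, and $e_a=0$ if $a$ is negative or exceeds the number of variables. We write $x_{-i}$, $x_{-ij}$ for $x$ with the indicated entries deleted. A vector is *sorted* if its entries are nonincreasing. Inequalities between vectors are entrywise.

The regularizer of Kübler et al. is $r_{N:M}(w)=e_{N+1}(|w_1|,\dots,|w_M|)$. It is invariant under sign changes and permutations. As in their Lemma 3, its proximal operator therefore reduces to

$$\min_{w\in\mathbb R^M_+} f_M(w),\qquad f_m(w):=\tfrac12\|w-z_{1:m}\|^2+\lambda e_{N+1}(w)\quad(w\in\mathbb R^m),\tag{1}$$

with $\lambda>0$ and sorted $z\ge0$. We assume $N\ge2$, since for $N=1$ the objective is quadratic. Projected gradient descent from the origin is

$$w^0=0,\qquad w^{t+1}=\max\{w^t-\eta\nabla f_m(w^t),\,0\}.\tag{2}$$

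### 2.2 Solvers for 2:4 Sparsity

For $N=2$ the Hessian is affine in $w$, so the set

$$\mathcal C_m:=\{w\ge0:\nabla^2f_m(w)\succeq0\}$$

is convex. Kübler et al. prove that (1) is solved by the best of three points: $(z_1,z_2,0,0)$, a minimizer of $f_3$ on $\mathcal C_3$, and a minimizer of $f_4$ on $\mathcal C_4$. Their Conjecture 9 asserts that (2) with $\eta=1/4$ stays in $\mathcal C_4$ and converges to the last of these points whenever that point is positive.

Liu et al. (2025) use alternating minimization instead. They prove convergence to a critical point and observe global optimality in experiments.

### 2.3 Gradient Descent on Nonconvex Subproblems

Suitably initialized first-order methods solve the trust-region subproblem (Beck & Vaisbourd, 2018) and the cubic-regularized Newton step (Carmon & Duchi, 2019). Those analyses rest on a sign condition that the iterates preserve. We follow the same plan, but (1) has no fixed eigenbasis and needs a different invariant.

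Our comparison argument is the Spence–Mirrlees single-crossing argument (see Milgrom & Shannon, 1994). For $N=2$ we use an invariant cone, as in the theory of monotone dynamical systems (Smith, 1995).

## 3 GRADIENT DESCENT FOR N:M SPARSITY

### 3.1 Reduction to a Single Support

For $N<m\le M$, call $w^*\in\mathbb R^m$ a *candidate* if

$$w^*>0,\qquad \nabla f_m(w^*)=0,\qquad \nabla^2f_m(w^*)\succeq0.$$

We denote the smallest eigenvalue of this Hessian by $\gamma\in[0,1]$.

**Lemma 1 (Candidates).** *Problem (1) has a sorted minimizer. If a sorted minimizer has at most $N$ nonzero entries, then $(z_{1:N},0)$ is optimal. Otherwise its nonzero entries form a candidate. Every candidate is sorted and satisfies $\lambda e_{N-1}(w^*_{-ij})\le1-\gamma$ for $i\ne j$.*

It remains to show that (2) finds a candidate whenever one exists. Multiplying $w$ and $z$ by $\lambda^{1/(N-1)}$ reduces to $\lambda=1$ and changes neither $\eta$ nor $\gamma$. In Lemmas 2–6 and 9 we therefore take $\lambda=1$. We fix $m$ and a candidate $w^*$, and write $f=f_m$ and $z=z_{1:m}$. We also set

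$$g_i(w):=e_N(w_{-i}),\qquad g^*:=g(w^*),\qquad e_a^*:=e_a(w^*),\qquad \rho_a:=e_a/e_{a-1}.$$

Stationarity reads $z=w^*+g^*$.

### 3.2 Shape of the Iterates

Relative to $w^*$, gradient descent underestimates the large entries and may overestimate the small ones. For positive sorted vectors, we write $x\lhd v$ *with cut $r$* if $x_i\le v_i$ for $i\le r$ and $x_i\ge v_i$ for $i>r$. Either group may be empty. Deleting a coordinate preserves this relation.

**Lemma 2 (Comparison).** *Let $x\lhd v$ in $\mathbb R^n$ with cut $r$, where $n\ge N$.*

*(a) We have $e_{N-1}(x)\ge e_{N-1}(v)\ \Rightarrow\ e_N(x)\ge e_N(v)\ \Rightarrow\ \rho_N(x)\ge\rho_N(v)$.*

*If $n=m$ and $e_N(x)\ge e_N(v)$, the following also hold.*

*(b) If $x_i\le v_i$, then $g_i(x)\ge g_i(v)$.*

*(c) If $r<i<j$ and $\frac{x_i-v_i}{g_i(v)}\le\frac{x_j-v_j}{g_j(v)}$, then $\frac{g_i(x)}{g_i(v)}\ge\frac{g_j(x)}{g_j(v)}$.*

*(d) If $i<m$ and $\delta:=x_i-v_i\ge0$, then $g_i(v)-g_i(x)\le e_{N-1}(v_{-im})\,\delta\,\frac{\|v\|_1}{\|v\|_1+\delta}$.*

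Let $\tau_t:=1-(1-\eta)^t$ and $\bar w^t:=(1-\eta)w^t+\eta z$. We call step $t$ *admissible* if

$$\eta\,\big[N+(m-N)\,e_{N-1}(\bar w^t)\big]\le1.\tag{3}$$

The next lemma takes the place of the convexity of $\mathcal C_m$.

**Lemma 3 (Invariant).** *Let $t\ge1$ and suppose that steps $0,\dots,t-1$ are admissible. Then the projection in (2) is inactive in these steps. Moreover, $w=w^t$, $\tau=\tau_t$ and $p_i:=(w_i-\tau w_i^*)/g_i^*$ satisfy:*

- *(I1) $w$ is positive and sorted, and the entries of $\tau z-w$ are nonnegative and nondecreasing.*
- *(I2) There is $0\le r<m$ such that $0\le p_{r+1}\le\dots\le p_m$, while $p_i<0$ and $g_i(w)\ge g_i^*$ for $i\le r$.*
- *(I3) $e_N(w)\ge\tau^Ne_N^*$.*

The Hessian at $z$ can be exponentially large in $N$. Along the iterates it stays polynomially bounded, which permits a step size independent of the input.

**Lemma 4 (Step size).** *All steps are admissible if $1/\eta\ge\min\{4m^4,\ N+(m-N)e_{N-1}(z)\}$.*

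### 3.3 Solution of the N:M-Proximal Operator

Two observations turn the invariant into convergence. The overshoot dies out in every coordinate but the last. When only the last coordinate overshoots, $f$ is convex on the segment to $w^*$.

**Lemma 5 (Decay of the overshoot).** *Suppose all steps are admissible. For $i<m$ and $t\ge1$, the quantity $b_i^t:=\max\{w_i^t-\tau_tw_i^*,0\}$ satisfies*

$$b_i^t\le \frac{3N^2\|z\|_1}{\eta t}\qquad\text{and}\qquad b_i^t\le t(1-\eta\gamma)^{t-1}z_i.$$

**Lemma 6 (Convexity on segments).** *Let $w^*+\Delta\ge0$ and $\Delta_i\le0$ for all $i<m$. Then $\Delta^\top\nabla^2f(w^*+\theta\Delta)\Delta\ge\gamma\|\Delta\|^2$ for all $\theta\in[0,1]$.*

We return to general $\lambda$ and define

$$L_m:=\min\{4m^4,\ N+(m-N)\lambda e_{N-1}(z_{1:m})\}.$$

**Theorem 7 (Convergence on one support).** *Let $w^*\in\mathbb R^m$ be a candidate and $0<\eta\le1/L_m$. Then the iterates (2) converge to $w^*$. In particular, $f_m$ has at most one candidate. For all $T\ge1$,*

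$$f_m(w^T)-f_m(w^*)\le\frac{5\sqrt m\,N^2\|z\|_1^2\,(1+\log T)}{\eta^2T},\qquad \|w^T-w^*\|^2\le2T^2(1-\eta\gamma)^{T-2}\|z\|^2.$$

If $\gamma=0$, then $z_{1:m}$ is a critical value of the map $w\mapsto w+\lambda g(w)$. By Sard's theorem, the convergence is thus linear for almost every $z$.

> **Algorithm 1** Prox by gradient descent, for sorted $z\ge0$
>
> 1. Set $w^{(N)}\leftarrow(z_1,\dots,z_N,0,\dots,0)$.
> 2. For $m=N+1,\dots,M$, run $T$ steps of (2) on $f_m$ and pad the result with zeros to obtain $w^{(m)}$.
> 3. Return the point $\hat w$ among $w^{(N)},\dots,w^{(M)}$ with the smallest value of $f_M$.

**Theorem 8 (Optimality).** *Let $2\le N<M$, $\lambda>0$ and $0<\eta\le1/L_M$, for example $\eta=1/(4M^4)$. For every sorted $z\ge0$ and $T\ge1$, Algorithm 1 satisfies*

$$f_M(\hat w)-\min_{w\ge0}f_M(w)\le\frac{5\sqrt M\,N^2\|z\|_1^2\,(1+\log T)}{\eta^2T}.$$

*Every sorted minimizer of (1) with $m>N$ nonzero entries is the limit of $w^{(m)}$ as $T\to\infty$.*

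### 3.4 Larger Steps for 2:M Sparsity

For $N=2$ there is a linear invariant. Let $\mathbf 1_i$ be the $i$-th unit vector and $\mathbf 1$ the all-ones vector. The Helmert vectors

$$h_0=\mathbf 1,\qquad h_j=\sum_{l>j}(\mathbf 1_j-\mathbf 1_l)\quad(1\le j<m)$$

form an orthogonal basis of $\mathbb R^m$. The cone they generate is therefore $\mathcal K=\{v:h_j^\top v\ge0\text{ for all }j\}$.

**Lemma 9 (Properties of the Hessian).** *Let $N=2$, and let $w\ge0$ be sorted with $w^*-w\in\mathcal K$. Then $\gamma I\preceq\nabla^2f(w)\preceq mI$. For $0<\eta\le1/m$, the matrix $I-\eta\nabla^2f(w)$ maps $\mathcal K$ into itself.*

**Theorem 10.** *Let $N=2$, let $w^*\in\mathbb R^m$ be a candidate, and let $0<\eta\le1/m$. The iterates (2) stay in $\mathcal C_m$ and converge to $w^*$. The projection is never active, and $\|\nabla f_m(w^t)\|$ is nonincreasing. For all $T\ge1$,*

$$f_m(w^T)-f_m(w^*)\le\frac{\|w^*\|^2}{2\eta T},\qquad\|w^T-w^*\|\le(1-\eta\gamma)^T\|w^*\|.$$

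**Corollary 11.** *For $N=2$ and $0<\eta\le1/M$, the output of Algorithm 1 is optimal up to $\|z\|^2/(2\eta T)$. This remains true if each run is stopped as soon as it leaves $\mathcal C_m$ or its gradient norm increases.*

For $M=4$ and $\eta=1/4$, this is the solver implemented by Kübler et al.

## 4 TOY EXAMPLES

All examples use $\lambda=1$.

**The conjecture needs stationarity.** Read literally, Conjecture 9 of Kübler et al. assumes only that the minimizer of $f_4$ on $\mathcal C_4$ is positive. That version is false. Take $N=2$ and $z=(2,2,2,2)$. On $\mathcal C_4$ we have $w_i+w_j\le1$ for all $i\neq j$, and $\nabla f_4(\frac12\mathbf 1)=-\frac34\mathbf 1$. By convexity, $\frac12\mathbf 1$ is the unique minimizer on $\mathcal C_4$. Yet $\eta=1/4$ gives $w^2=\frac{11}{16}\mathbf 1\notin\mathcal C_4$.

The case that motivates the conjecture, and the only one the solver needs, is that of a dense global minimizer. Such a point is stationary, so Theorem 10 covers it.

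**The dense run alone is not enough.** Take $N=2$ and $z=(1,1,1,1)$. The run with $m=4$ converges to $\frac{\sqrt{13}-1}{6}\mathbf 1$, where $f_4\approx0.968$. The run with $m=3$ converges to $\frac{\sqrt5-1}{2}(1,1,1,0)$, where $f_4\approx0.955$. The 2-sparse point has value $1$.

**The convex reduction fails for $N=3$.** Here $(a,b,0,0)\in\mathcal C_4$ if and only if $a,b\ge0$ and $ab\le1$. So $\mathcal C_4$ is not convex, while Theorem 8 still applies.

## 5 Discussion

We have shown that the $N$:$M$ proximal operator needs neither barrier functions nor semidefinite constraints. For 2:4 sparsity this certifies a solver already in use. For larger patterns the same iteration works with a smaller step size.

For $N\ge3$ our constants are conservative. We do not know whether $\eta=1/m$ suffices there, or whether the iterates stay in $\mathcal C_m$. The early stopping rule is therefore justified only for $N=2$. Our results concern the proximal subproblem, and we make no claim about the accuracy of the pruned models.

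## A Gradient and Hessian

All our bounds are invariant under the scaling of Section 3.1, so we take $\lambda=1$ from here on. Then $\nabla f(w)=w-z+g(w)$. The Hessian $H(w)$ has unit diagonal and off-diagonal entries $H_{ij}(w)=e_{N-1}(w_{-ij})$. On $\mathbb R^n$,

$$e_a(x)=e_a(x_{-i})+x_ie_{a-1}(x_{-i}),\qquad \sum_i\partial_ie_a=(n-a+1)e_{a-1},$$

$$\partial_je_a(x)-\partial_ie_a(x)=(x_i-x_j)\,e_{a-2}(x_{-ij}).$$

Hence $\sum_ig_i=(m-N)e_N$, and row $i$ of $H(w)$ sums to $1+(m-N)e_{N-1}(w_{-i})$. For sorted $x\ge0$, the entries of $\nabla e_a(x)$, and in particular those of $g(x)$, are nonnegative and nondecreasing.

We use three classical facts.

- **(E1)** Newton's inequalities give $e_a^2\ge e_{a-1}e_{a+1}$ on $\mathbb R^n_+$ (Hardy et al., 1952). So for $x>0$ and $1\le a\le n+1$, the ratio $\rho_a(x)$ is nonincreasing in $a$. It is nondecreasing in each $x_i$, because $\partial_i\rho_a(x)=(e_{a-1}^2-e_ae_{a-2})(x_{-i})/e_{a-1}(x)^2$.
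- **(E2)** For $1\le a\le n$, the function $e_a^{1/a}$ is concave on $\mathbb R_+^n$ (Marcus & Lopes, 1957).
- **(E3)** For $1\le a\le n$, $x>0$ and $v\in\mathbb R^n$, the polynomial $s\mapsto e_a(sx-v)$ has only real zeros (Gårding, 1959).

## B Proofs

### B.1 Proof of Lemma 1

A minimizer exists by coercivity. Sorting it preserves $e_{N+1}(w)$ and $\|w\|$ and does not decrease $z^\top w$, so a sorted minimizer exists.

Any vector with at most $N$ nonzero entries has value at least $\frac12\sum_{i>N}z_i^2=f_M(z_{1:N},0)$. If a sorted minimizer has $m>N$ nonzero entries, these form an unconstrained local minimizer of $f_m$, hence a candidate.

At a candidate, testing $H=H(w^*)$ with $\mathbf 1_i-\mathbf 1_j$ gives $H_{ij}\le1-\gamma$. For $i<j$, stationarity gives

$$0\le z_i-z_j=(1-H_{ij})(w_i^*-w_j^*).$$

If $H_{ij}<1$, then $w_i^*\ge w_j^*$. If $H_{ij}=1$, then $H\succeq0$ forces $H(\mathbf 1_i-\mathbf 1_j)=0$. Any third row $l$ gives $(w_j^*-w_i^*)e_{N-2}(w^*_{-ijl})=0$, so $w_i^*=w_j^*$. ∎

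### B.2 Proof of Lemma 2

**A single-crossing principle.** Every $y$ in the box with corners $x$ and $v$ satisfies $y_l\ge x_l\ge x_k\ge y_k$ for $l\le r<k$. Up to order, $y_{-k}$ is thus obtained from $y_{-l}$ by increasing one entry.

Let $P,Q$ be smooth on positive vectors, with $\nabla P>0$ and $\nabla Q\ge0$. Put $\kappa_k=\partial_kQ/\partial_kP$, and suppose that $\kappa_l\le\kappa_k$ on the box whenever $l\le r<k$. We claim that

$$P(x)\ge P(v)\ \Rightarrow\ Q(x)\ge Q(v).\tag{4}$$

This is clear if $x\ge v$. If $x\le v$, the premise forces $x=v$. Otherwise consider $P$ and $Q$ at the points $v-s(v-x)_++\theta(x-v)_+$, as functions of $(s,\theta)\in[0,1]^2$. We have $P_s<0<P_\theta$ and

$$P(s,0)\le P(0,0)\le P(1,1)\le P(s,1).$$

So there is a smooth function $\theta(s)\in[0,1]$ with $\theta(0)=0$ and $P(s,\theta(s))=P(0,0)$. Along this curve,

$$\frac{dQ}{ds}=|P_s|\Big(\frac{Q_\theta}{P_\theta}-\frac{Q_s}{P_s}\Big).$$

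The first quotient is a weighted average of $\kappa_k$ over $k>r$, and the second is one of $\kappa_l$ over $l\le r$. Hence $Q(0,0)\le Q(1,\theta(1))\le Q(1,1)$, which proves (4).

**(a)** For $(P,Q)=(e_{N-1},e_N)$ we have $\kappa_k=\rho_{N-1}(y_{-k})$. For $(P,Q)=(e_N,\rho_N)$ we have

$$\kappa_k=\frac1{e_{N-1}(y)}\Big(1-\frac{\rho_N(y)}{\rho_{N-1}(y_{-k})}\Big).$$

In both cases (E1) shows that (4) applies.

**(b)** If $e_{N-1}(x_{-i})\ge e_{N-1}(v_{-i})$, apply (a) to $x_{-i}\lhd v_{-i}$. Otherwise the claim follows from $g_i(x)=e_N(x)-x_ie_{N-1}(x_{-i})$.

**(c)** Let $\Psi(y):=y_i+y_j+\rho_N(y_{-ij})$. We verify that (4) applies to $(P,Q)=(e_N,\Psi)$. If $m=N+1$, then $\rho_N(y_{-ij})\equiv0$, so $\kappa_l=0$ for $l\le r$ and the condition holds. Otherwise, for $k\notin\{i,j\}$,

$$\kappa_k=\frac1{e_{N-1}(y_{-ij})}\Big(1-\frac{\rho_N(y_{-ij})}{\rho_{N-1}(y_{-ijk})}\Big)\frac{e_{N-1}(y_{-ijk})}{e_{N-1}(y_{-k})}.$$

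The bracket lies in $[0,1]$ by (E1). The reciprocal of the last factor is

$$1+(y_i+y_j)\frac{e_{N-2}}{e_{N-1}}(y_{-ijk})+y_iy_j\frac{e_{N-3}}{e_{N-1}}(y_{-ijk}).$$

By (E1), both the bracket and the last factor are at least as large for $k>r$ as for $l\le r$. So $\kappa_l\le\kappa_k$.

It remains to compare $\kappa_l$ with $\kappa_j=1/e_{N-1}(y_{-j})$, the case of $\kappa_i$ being symmetric. Again by (E1),

$$\frac{e_{N-1}(y_{-ijl})}{e_{N-1}(y_{-ij})}=\frac1{1+y_l/\rho_{N-1}(y_{-ijl})}\le\frac1{1+y_l/\rho_{N-1}(y_{-jl})}=\frac{e_{N-1}(y_{-jl})}{e_{N-1}(y_{-j})}\le\frac{e_{N-1}(y_{-l})}{e_{N-1}(y_{-j})}.$$

This gives $\kappa_l\le\kappa_j$. We conclude that $\Psi(x)\ge\Psi(v)$.

For $k\in\{i,j\}$ we have $g_k(y)=e_{N-1}(y_{-ij})(\Psi(y)-y_k)$. Therefore

$$\frac{g_k(x)}{g_k(v)}=e_{N-1}(x_{-ij})\Big[\frac{\Psi(x)-\Psi(v)}{g_k(v)}+\frac1{e_{N-1}(v_{-ij})}-\frac{x_k-v_k}{g_k(v)}\Big].$$

Since $g_i(v)\le g_j(v)$, the bracket is at least as large for $k=i$ as for $k=j$.

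**(d)** We may assume $D:=g_i(v)-g_i(x)>0$. Put $x'=x_{-i}$, $v'=v_{-i}$, $B=e_{N-1}(v_{-im})$ and $\rho=\rho_{N-1}(v_{-im})$.

On the segment from $v'$ to $\min\{x',v'\}$, choose $y$ with $e_N(y)=e_N(x')$. Then $x'\lhd y$, and (a) gives $e_{N-1}(x')\le e_{N-1}(y)$. At every point $u$ of this segment, (E1) gives

$$\partial_le_N(u)/\partial_le_{N-1}(u)=\rho_{N-1}(u_{-l})\le\rho\quad\text{for all }l.$$

Integrating from $y$ to $v'$ yields $e_{N-1}(v')-e_{N-1}(x')\ge D/\rho$. Hence

$$\begin{aligned}0\le e_N(x)-e_N(v)&=-D+x_i\big(e_{N-1}(x')-e_{N-1}(v')\big)+\delta\, e_{N-1}(v')\\&\le-D(1+x_i/\rho)+\delta B(1+v_m/\rho).\end{aligned}$$

So $D\le B\delta\,(\rho+v_m)/(\rho+v_i+\delta)$. The claim follows from $v_m\le v_i$ and $\rho+v_i\le\rho_1(v_{-im})+v_i\le\|v\|_1$. ∎

### B.3 Proof of Lemma 3

We first record three consequences of (I1)–(I3). Put $y_i:=g_i(w)/g_i^*$.

- **(S1)** $w/\tau\lhd w^*$ with cut $r$, and $e_N(w/\tau)\ge e_N^*$.
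- **(S2)** $y_{r+1}\ge\dots\ge y_m$. This is Lemma 2(c) applied to (S1), as $g$ is homogeneous.
- **(S3)** The numbers $(w_i-w_i^*)/g_i^*=p_i-(1-\tau)w_i^*/g_i^*$ are negative for $i\le r$ and nondecreasing for $i>r$, since $w_i^*/g_i^*$ is nonincreasing. In particular $w\lhd w^*$.

We argue by induction. Admissibility implies $\eta\le1/N$. For $t=1$ we have $w=\eta z$ and $\tau=p_i=\eta$, so the claims hold with $r=0$.

For the induction step, mark the quantities after an unprojected step by $+$. Set $u:=g^*-g(w)$ and $\tilde w:=(1-\eta)w+\eta w^*$. Then

$$w^+=(1-\eta)w+\eta(z-g(w))=\tilde w+\eta u,$$

$$\tau^+z-w^+=(1-\eta)(\tau z-w)+\eta g(w),\qquad p_i^+=(1-\eta)p_i+\eta(1-y_i).$$

These formulas give (I1), except for positivity. By (I2) and (S2), $p_i^+$ is negative for $i\le r$ and nondecreasing for $i>r$. Let $r^+$ be its number of negative entries. Then $y_i\ge1$ for $i\le r^+$, because either $i\le r$ or $p_i^+<0\le p_i$. It remains to prove

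$$w^+>0,\qquad e_N(w^+)\ge(\tau^+)^Ne_N^*,\qquad g_i(w^+)\ge g_i^*\ \text{ for }i\le r^+.\tag{5}$$

The first two statements force $r^+<m$.

By (I2) and (S2), there is an index $k$ with $u_i\le0$ for $i<k$ and $u_i\ge0$ for $i>k$. Every vector $\beta$ with nondecreasing entries therefore satisfies

$$\beta^\top u\ge\beta_k\sum_iu_i=\beta_k(m-N)\big(e_N^*-e_N(w)\big).\tag{6}$$

**Case 1: $e_N(w)\le e_N^*$.** Here $\sum_iu_i\ge0$, so $u_m\ge0$ and $w_m^+>0$. The segment from $\tilde w$ to $w^+$ consists of positive sorted vectors. Applying (6) to $\beta=\nabla e_N$ along it, and then (E2), gives

$$e_N(w^+)\ge e_N(\tilde w)\ge(\tau^+)^Ne_N^*.$$

For $i\le r^+$ we have $u_i\le0$, so $u_{-i}$ has a sign pattern of the same form and a nonnegative sum. The same argument gives $g_i(w^+)\ge g_i(\tilde w)$. By (E2) and $g_i(w)\ge g_i^*$, we also have $g_i(\tilde w)\ge g_i^*$. This proves (5).

**Case 2: $D:=e_N(w)-e_N^*>0$.** Write $e_N^*=a^N$ and $e_N(w)=(a+b)^N$ with $a,b>0$. By (E2) and the binomial theorem,

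$$e_N(\tilde w)-e_N^*\ge(a+(1-\eta)b)^N-a^N\ge(1-\eta)^ND\ge(1-N\eta)D.$$

Assume for now that $w^+\ge0$. The segment from $\tilde w$ to $w^+$ then lies in $[0,\bar w^t]$, where $\partial_ke_N\le e_{N-1}(\bar w^t)$. So (6) and (3) give

$$e_N(w^+)-e_N^*\ge\big[1-N\eta-\eta(m-N)e_{N-1}(\bar w^t)\big]D\ge0.$$

As in (S3), the numbers $(w_i^+-w_i^*)/g_i^*$ are negative for $i\le r$ and nondecreasing for $i>r$. They cannot all be negative, so $w_m^+\ge w_m^*>0$.

We now remove the assumption. Since $w\le z$, the preceding argument applies to a step of any length $\eta'\in(0,\eta]$ from $w$. If $w_m^+<0$, some such step produces a sorted vector with last entry zero. This contradicts the lower bound $w_m^*$ just obtained.

Thus $w^+>0$, $w^+\lhd w^*$ and $e_N(w^+)\ge e_N^*$. For $i\le r^+$ we have $w_i^+<w_i^*$, so Lemma 2(b) completes (5). ∎

### B.4 Proof of Lemma 4

For $\eta\le1$, all $w^t$ and $\bar w^t$ lie in $[0,z]$. This settles the second term of the minimum. Now let $\eta\le1/(4m^4)$ and put

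$$J:=N+(m-N+2)e_{N-1}^*,\qquad K:=\frac{(N+1)m}{m-N}.$$

Summing $e_{N-1}(w^*_{-ij})\le1$ over ordered pairs gives $(m-N+1)(m-N)e_{N-1}^*\le m(m-1)$. Hence

$$e_{N-1}^*\le\tfrac12m(m-1),\qquad J\le\tfrac32m^2,\qquad \eta J^2\le\tfrac9{16}<\log2.$$

**Growth in one step.** Let $w$ satisfy (I1)–(I3), let $a\in\{N-1,N\}$, and let $x\in\{w/\tau,\,w^*\}$. The entries of $z-x$ are nondecreasing, and the last is at most $g_m^*\le e_N^*$. Also $\rho_a(x)\ge\rho_N(x)\ge e_N^*/e_{N-1}^*$, by (E1), (S1) and Lemma 2(a). Therefore

$$z^\top\nabla e_a(x)\le ae_a(x)+e_N^*(m-a+1)e_{a-1}(x)\le Je_a(x).$$

The function $\phi=e_a^{1/a}$ is concave and homogeneous of degree one, and we have shown $z^\top\nabla\phi(x)\le(J/a)\phi(x)$. Taking $x=w^*$ gives $\phi(z)\le(J/a)\phi(w^*)$. Taking $x=w/\tau\le z$ then gives

$$\phi(w+\eta z)\le\phi(w)+\eta(J/a)\phi(z)\le\phi(w)+\eta(J/a)^2\phi(w^*).$$

We obtain

$$e_a(\eta z)\le e_a^*,\qquad e_a(w+\eta z)\le2\max\{e_a(w),e_a^*\}.\tag{7}$$

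**Induction.** We show for $t\ge1$ that steps $0,\dots,t-1$ are admissible and that $e_N(w^t)\le2Ke_N^*$. For $t=1$ this follows from the first part of (7), since $\bar w^0=w^1=\eta z$.

Suppose it holds for $w=w^t$. Lemma 3 gives (I1)–(I3). By (S3) and Lemma 2(a), either $e_{N-1}(w)<e_{N-1}^*$ or $e_{N-1}(w)/e_{N-1}^*\le e_N(w)/e_N^*$. In both cases $e_{N-1}(w)\le2Ke_{N-1}^*$. By (7),

$$N+(m-N)e_{N-1}(\bar w^t)\le N+4(N+1)m\,e_{N-1}^*\le2m^4.$$

So step $t$ is admissible, and $w^{t+1}=w+\eta V>0$ with $V=z-w-g(w)$.

If $e_N(w)\le Ke_N^*$, then (7) gives $e_N(w^{t+1})\le2Ke_N^*$.

Otherwise let $R=\{j:w_j\ge w_j^*\}$. It is nonempty, and by (S3) it is a final segment of $\{r+1,\dots,m\}$. We have $g_m(w)\ge\frac{m-N}{m}e_N(w)\ge(N+1)g_m^*$. For $j\in R$, (S2) then gives

$$g_j(w)\ge(N+1)g_j^*\ge(N+1)(z_j-w_j).$$

By (I1), the numbers $z_i/w_i-1$ are nonnegative and nondecreasing. Let $\alpha$ be their minimum over $R$. Then $V_j/w_j\le-N\alpha$ for $j\in R$, and $V_i/w_i\le\alpha$ for $i\notin R$. Now consider

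$$V^\top\nabla e_N(w)=\sum_{|S|=N}\Big(\prod_{i\in S}w_i\Big)\sum_{i\in S}\frac{V_i}{w_i}.$$

The monomials with $S\cap R=\emptyset$ sum to at most $e_N^*$, and their inner sums are at most $N\alpha$. The others sum to at least $(K-1)e_N^*\ge Ne_N^*$, and their inner sums are at most $-\alpha$. So $V^\top\nabla e_N(w)\le0$, and (E2) gives $e_N(w^{t+1})\le e_N(w)\le2Ke_N^*$. ∎

### B.5 Proof of Lemma 5

Write $b^t=b_i^t$, $Z=\|z\|_1$ and $\epsilon_t=(1-\eta)^t$. By (I1), $b^t\le g_i^*$, so $\|w^*\|_1+b^t\le Z$. We claim that

$$b^{t+1}\le(1-\eta)b^t+\eta(1-\gamma)\,b^t(1-b^t/Z)+\eta N\epsilon_tz_i.\tag{8}$$

The right side is nonnegative. For $t=0$, we have $b^0=0$ and $b^1=\eta g_i^*$. For $t\ge1$ and $i\le r$, we have $b^{t+1}=0$. For $i>r$, apply Lemma 2(d) to (S1) with $\delta=b^t/\tau$, and use Lemma 1:

$$\begin{aligned}g_i^*-g_i(w)&=(1-\tau^N)g_i^*+\tau^N\big(g_i^*-g_i(w/\tau)\big)\\&\le N\epsilon_tz_i+(1-\gamma)\,b^t\frac{\|w^*\|_1}{\|w^*\|_1+b^t}.\end{aligned}$$

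Since $w_i^+-\tau^+w_i^*=(1-\eta)b^t+\eta(g_i^*-g_i(w))$, this proves (8).

As $\eta N\le1$ and $\gamma\le1$, (8) gives $b^{t+1}\le(1-\eta\gamma)b^t+(1-\eta\gamma)^tz_i$. The second bound follows by induction.

For the first bound, let $a_t=b^t+(N+1)\epsilon_tZ>0$. By (8), Cauchy–Schwarz and $1+(N+1)^2\le3N^2$,

$$a_{t+1}\le a_t-\frac\eta Z\big((b^t)^2+(\epsilon_tZ)^2\big)\le a_t-\frac{\eta\,a_t^2}{3N^2Z}.$$

Hence $1/a_{t+1}\ge1/a_t+\eta/(3N^2Z)$, and $b^t\le a_t\le3N^2Z/(\eta t)$. ∎

### B.6 Proof of Lemma 6

Let $q(\theta)=e_{N+1}(w^*+\theta\Delta)$. The quantity to be bounded is $\|\Delta\|^2+q''(\theta)$. The bound holds at $\theta=0$, and $\gamma\le1$. So it suffices to show $q''(\theta)\ge\min\{0,q''(0)\}$ on $[0,1)$.

By (E3), $e_{N+1}(sw^*-\Delta)=q(0)\prod_k(s-\mu_k)$ with real $\mu_k$. By homogeneity, $q(\theta)=q(0)\prod_k(1+\mu_k\theta)$. Since $q>0$ on $[0,1)$, all $\mu_k\ge-1$.

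For $s>0$, the vector $y(s)=(sw^*-\Delta)_{-m}$ is positive and increasing in $s$, and

$$e_{N+1}(sw^*-\Delta)=e_N(y(s))\,\big[sw_m^*-\Delta_m+\rho_{N+1}(y(s))\big].$$

The first factor is positive. The bracket has a positive derivative by (E1). So at most one $\mu_k$ is positive, counted with multiplicity.

We can thus write $q(\theta)=(1+\mu\theta)h(\theta)$, where $\mu\ge0$, $h(0)>0$, and all zeros of $h$ lie in $[1,\infty)$. If $h$ is constant, then $q''=0$. Otherwise $-h'$ is positive and nonincreasing on $[0,1)$. By Rolle's theorem, the zeros $\xi_k$ of $h'$ also lie in $[1,\infty)$, and

$$q''(\theta)=-h'(\theta)\Big[(1+\mu\theta)\sum_k\frac1{\xi_k-\theta}-2\mu\Big].$$

The bracket is nondecreasing in $\theta$. Hence $q''(\theta)<0$ implies $q''(\theta)\ge q''(0)$. ∎

### B.7 Proof of Theorem 7

By Lemma 4, all steps are admissible. The box $[0,\bar w^t]$ contains $w^t$ and $w^{t+1}$. On this box, $H$ is entrywise nonnegative with row sums at most $1/\eta$, so $\|H\|\le1/\eta$. This gives

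$$f(w^{t+1})\le f(w^t)-\tfrac\eta2\|\nabla f(w^t)\|^2.\tag{9}$$

Put $f^*=f(w^*)$, $\Delta^t=w^t-w^*$ and $\chi(x)=\nabla f(x)^\top(x-w^*)-f(x)+f^*$. Expanding $\|\Delta^{t+1}\|^2$ and using (9) yields

$$\|\Delta^{t+1}\|^2+2\eta\big(f(w^{t+1})-f^*\big)\le\|\Delta^t\|^2-2\eta\chi(w^t).\tag{10}$$

Let $c_i=\max\{\Delta_i^t,0\}\le b_i^t$ for $i<m$, and $c_m=0$. Lemma 6 applies to $\Delta=\Delta^t-c$ and gives

$$\chi(w^t-c)=\int_0^1\theta\,\Delta^\top H(w^*+\theta\Delta)\Delta\,d\theta\ge\tfrac\gamma2\big(\|\Delta^t\|^2-\|c\|^2\big).$$

On $[0,w^t]$, the gradient $\nabla\chi(x)=H(x)(x-w^*)$ has norm at most $\|z\|/\eta$. So $\chi(w^t)\ge\chi(w^t-c)-\|z\|\|c\|/\eta$. Write $b^t=(b_i^t)_{i<m}$. Using $\eta\gamma\|c\|\le\|z\|$, we obtain

$$\|\Delta^{t+1}\|^2+2\eta\big(f(w^{t+1})-f^*\big)\le(1-\eta\gamma)\|\Delta^t\|^2+3\|z\|\,\|b^t\|.\tag{11}$$

**Objective values.** Sum (11) over $t<T$. As $f(w^t)$ is nonincreasing and $b^0=0$, Lemma 5 gives

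$$2\eta T\big(f(w^T)-f^*\big)\le\|z\|_1^2+\frac{9\sqrt m\,N^2\|z\|_1^2(1+\log T)}{\eta}.$$

This implies the first bound.

**Convergence.** The iterates are bounded. Let $w^*+\Delta$ be a limit point. It is stationary by (9). By (I1) and (I2), all its entries are at least $w_m^*>0$. By Lemma 5, $\Delta_i\le0$ for $i<m$.

By Lemma 6, the function $\theta\mapsto f(w^*+\theta\Delta)$ is convex on $[0,1]$. Its derivative vanishes at both ends, so it is constant. Thus $\Delta^\top H(w^*)\Delta=0$, and hence $H(w^*)\Delta=0$. Taylor's formula for $\partial_if$ now gives, for every $i$,

$$\sum_{\substack{j\ne l\\ j,l\ne i}}\Delta_j\Delta_l\int_0^1(1-\theta)\,e_{N-2}\big((w^*+\theta\Delta)_{-ijl}\big)\,d\theta=0.$$

All these integrals are positive. Taking $i=m$ shows that $\Delta$ is supported on $\{l,m\}$ for some $l<m$. Taking $i\notin\{l,m\}$ shows $\Delta_l\Delta_m=0$. So $\Delta$ has at most one nonzero entry. Since $H(w^*)$ has unit diagonal and $H(w^*)\Delta=0$, we get $\Delta=0$.

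Thus $w^t\to w^*$. The iterates do not depend on the choice of candidate, so the candidate is unique.

**Distance.** We now know that $f(w^t)\ge f^*$ for all $t$. By (11) and Lemma 5,

$$\|\Delta^{t+1}\|^2\le(1-\eta\gamma)\|\Delta^t\|^2+3t(1-\eta\gamma)^{t-1}\|z\|^2.$$

Therefore $\|\Delta^T\|^2\le\big(1+\frac32T(T-1)\big)(1-\eta\gamma)^{T-2}\|z\|^2$, which implies the second bound. ∎

### B.8 Proof of Theorem 8

Every $w^{(m)}$ is feasible. Take any sorted minimizer, and let $m$ be its number of nonzero entries. If $m\le N$, then $w^{(N)}$ is optimal by Lemma 1. Otherwise its nonzero entries form a candidate, and Theorem 7 applies because $L_m\le L_M$. The functions $f_M(\cdot,0)$ and $f_m$ differ by a constant, so both claims follow. ∎

### B.9 Proof of Lemma 9

**Eigenvalues.** Let $-\mu(x)$ be the smallest eigenvalue of $\nabla^2e_3(x)$. Then $\gamma=1-\mu(w^*)$, and we need to show $\mu(w)\le\mu(w^*)$. This is clear for $w=0$. Otherwise $\nabla^2e_3(w)$ is nonzero and traceless, so $\mu(w)>0$. Put $x=w/\mu(w)$. Then $H(x)$ is positive semidefinite and singular.

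Let $s=\sum_ix_i$ and $u_i=x_i+(1-s)/2$, so that $H_{ij}(x)=1-u_i-u_j$ for $i\ne j$. Semidefiniteness gives $u_i+u_j\ge0$. As $u$ is sorted, $|u_i|$ is nonincreasing. For a vector $v$, write $\sigma=\sum_iv_i$ and $y_i=v_i-\sigma/2$. Then

$$(H(x)v)_i=2u_iy_i+\sigma-u^\top v,\qquad\partial_ie_3(v)=y_i^2+e_2(v)-\sigma^2/4.$$

We choose a unit vector $v$ in the kernel of $H(x)$ for which $|y_i|$ is nondecreasing.

- If $u_{m-1}=0$, then also $u_m=0$, and $v=(\mathbf 1_{m-1}-\mathbf 1_m)/\sqrt2$ works.
- Otherwise any unit kernel vector works. Indeed, $u_iy_i$ equals a constant $c$. If $c\ne0$, then $|y_i|=|c|/|u_i|$. If $c=0$, then $y_i=0$ for $i<m$.

For this $v$ and $j\ge1$, we have $h_j^\top\nabla e_3(v)=\sum_{l>j}(y_j^2-y_l^2)\le0$.

The equation $\mathbf 1^\top H(x)v=0$ reads $(s+\frac1{m-2})\sigma=x^\top v$. Since $|x^\top v|\le s$, we have $|\sigma|\le1$. Hence $h_0^\top\nabla e_3(v)=\frac{m-2}2(\sigma^2-1)\le0$.

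We have shown $-\nabla e_3(v)\in\mathcal K$. Any two elements of $\mathcal K$ have a nonnegative inner product. Using the identity $v^\top\nabla^2e_3(w)v=2w^\top\nabla e_3(v)$, we get

$$\mu(w)=-2w^\top\nabla e_3(v)\le-2(w^*)^\top\nabla e_3(v)\le\mu(w^*).$$

So $H(w)\succeq\gamma I$. Its trace is $m$, so also $H(w)\preceq mI$.

**Invariance of the cone.** Write $H=H(w)$. For $j<l$,

$$H(\mathbf 1_j-\mathbf 1_l)=(1-H_{jl})(\mathbf 1_j-\mathbf 1_l)-(w_j-w_l)(\mathbf 1-\mathbf 1_j-\mathbf 1_l).$$

For $0\le i<j$, the vector $h_i$ is orthogonal to $\mathbf 1_j-\mathbf 1_l$. Its inner product with $\mathbf 1-\mathbf 1_j-\mathbf 1_l$ is $m-2$ if $i=0$, and $2$ otherwise. Summing over $l>j$ gives $h_i^\top Hh_j\le0$.

Together with $\eta H\preceq I$, this gives $h_i^\top(I-\eta H)h_j\ge0$ for all $i,j$. So $I-\eta H$ maps every generator of $\mathcal K$ into $\mathcal K$. ∎

### B.10 Proof of Theorem 10

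Let $d^t=w^*-w^t$. We show by induction that the unprojected iterates are sorted and satisfy

$$d^t\in\mathcal K,\qquad d_m^t\le(1-\eta)^tw_m^*.$$

These conditions imply $w^t\ge0$, so the projection is inactive. They hold for $t=0$, because sorted nonnegative vectors lie in $\mathcal K$.

Assume they hold for $t$. Then $w^{t+1}=(1-\eta)w^t+\eta(z-g(w^t))$ is sorted. Since $\nabla f$ is quadratic and vanishes at $w^*$,

$$d^{t+1}=(I-\eta H)d^t,\qquad H=H\big(\tfrac12(w^t+w^*)\big).\tag{12}$$

Lemma 9 applies to the midpoint, so $d^{t+1}\in\mathcal K$.

The last entry of each $h_j$ is a smallest entry, so the same holds for $d^t$. The entries of $H$ lie in $[0,1]$, so its last row has a sum $S\in[1,m]$. Thus $d_m^{t+1}\le(1-\eta S)d_m^t$ with $0\le1-\eta S\le1-\eta$. This completes the induction.

Lemma 9 now gives $w^t\in\mathcal C_m$, and with (12) it gives the distance bound. On the convex set $\mathcal C_m$ we have $0\preceq H\preceq mI$. The identity

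$$\nabla f(w^{t+1})=\Big(I-\eta H\big(\tfrac12(w^t+w^{t+1})\big)\Big)\nabla f(w^t)$$

shows that the gradient norm is nonincreasing. Moreover, (9) and (10) hold, and $\chi(w^t)\ge0$ by convexity of $f$ on $\mathcal C_m$. Summing (10) gives the bound on the objective.

Finally, the iterates are bounded. Every limit point is stationary, lies in $\mathcal C_m$, and has all entries at least $w_m^*$. It is therefore a candidate, and it equals $w^*$ by the uniqueness in Theorem 7. ∎

### B.11 Proof of Corollary 11

By Lemma 1, either $w^{(2)}$ is optimal or some padded candidate $w^*\in\mathbb R^m$ is. In the second case, Theorem 10 shows that run $m$ triggers neither stopping rule. Its error is at most $\|w^*\|^2/(2\eta T)\le\|z\|^2/(2\eta T)$. All other runs return feasible points, wherever they are stopped. ∎
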